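# Optimal Principal Component Estimation for Every Spectrum under Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a principal component can be estimated, separately for each covariance spectrum $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$. We assume only that one-dimensional marginals have kurtosis at most $\kappa$, and we let an adversary replace $m$ of the $n$ samples. With probability $1-\delta$, our estimator has squared sine error at most an absolute constant times

$$\frac{\kappa}{n}\left[\sum_{j=2}^d\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}+\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\left(\log\frac1\delta+m\right)\right].$$

No condition links $n$ to the dimension or the eigengap, and a lower bound matches this rate for every spectrum. Classical PCA does not attain it even on clean subgaussian data: any function of the empirical covariance matrix may need of order $\sqrt d$ times more samples. Our estimator averages stochastic power iterations over all orderings of the data, and it is not computationally efficient. Its analysis rests on a general theorem that converts moment bounds in a complex Gaussian model into robust, high-confidence estimates for arbitrary distributions with finite variance.

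**Keywords:** Principal component analysis, Minimax rate, Heavy tails, Adversarial corruption, U-statistics, Finite-sample analysis.

## 1 Introduction

Principal component analysis (PCA) looks for the direction along which data vary the most. Let $X\in\mathbb R^d$ have second moment matrix $\Sigma=\mathbb E[XX^\top]$, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ and unit leading eigenvector $u_1$. Given independent copies $X_1,\dots,X_n$, classical PCA returns the leading eigenvector of $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$. The online method of Oja (1982) instead repeats the update $u\leftarrow(I+\beta X_iX_i^\top)u$ and renormalizes. The error of an estimate $\widehat u$ is $\sin^2\angle(\widehat u,u_1)$.

Three functions of the spectrum appear throughout. With $\Delta=\lambda_1-\lambda_2$, put

$$\sigma^2=\frac{\lambda_1\lambda_2}{\Delta^2},\qquad V=\sum_{j=2}^d\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2},\qquad W=\frac{\lambda_1}{\Delta}\sum_{j=2}^d\frac{\lambda_j}{\lambda_1-\lambda_j}.\tag{1.1}$$

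They satisfy $\sigma^2\le V\le W\le\sqrt d\,V$, the last by the Cauchy–Schwarz inequality.

Li, Wang, Liu & Zhang (2018) proved that on subgaussian data Oja's iteration has error of order $W\log n/n$, once $n$ is large compared with $d\lambda_1^2/\Delta^2$. Their motivating question was whether PCA is no harder than estimating a mean. Their benchmarks were classical PCA and the lower bound $\sigma^2(d-1)/n$ of Vu & Lei (2013). That lower bound is a worst case over spectra, reached when $\lambda_2=\dots=\lambda_d$. As Li et al. observe, their own bound is finer for other spectra. So the best possible error for a given spectrum remained to be identified.

The comparison with means suggests an answer. A mean with covariance $\Gamma$ can be estimated with squared error of order $(\operatorname{tr}\Gamma+\|\Gamma\|(\log(1/\delta)+m))/n$, with probability $1-\delta$ and despite $m$ corrupted samples (Lugosi & Mendelson, 2019, 2021). To first order, the error of PCA is the average of the vectors $(\lambda_1I-\Sigma)^+X_iX_i^\top u_1$. If the marginals of $X$ have kurtosis at most $\kappa$, the covariance of these vectors has trace at most $\kappa V$ and norm at most $\kappa\sigma^2$. If PCA is as easy as mean estimation, its error should therefore be

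$$\varepsilon_*^2=\frac{\kappa\left(V+\sigma^2(\log(1/\delta)+m)\right)}{n}.\tag{1.2}$$

*Can the rate (1.2) be attained for every spectrum, as soon as it is nontrivial?* The difficulty is that it becomes small long before first-order perturbation theory is valid. For example, if

$$\lambda_1=1,\qquad\lambda_2=1-d^{-1/2},\qquad\lambda_3=\dots=\lambda_d=1/2,\tag{1.3}$$

then $V\asymp d$ and $W\asymp d^{3/2}$. With $n\asymp d$ samples, $\|\widehat\Sigma-\Sigma\|$ exceeds the eigengap by a factor of order $\sqrt d$. We show that the answer is nevertheless yes.

### 1.1 Related Literature

Oja's iteration has been analyzed further by Jain et al. (2016), Allen-Zhu & Li (2017) and many others. Pham, Rinaldo & Sarkar (2026) obtain a leading term proportional to $V/n$ by averaging the iterates. For classical PCA, the relative perturbation bounds of Reiss & Wahl (2020) apply when $n\gtrsim W+\lambda_1^2/\Delta^2$. Wahl (2021) proved a lower bound of order $\min(1,V/n)$ on the Gaussian risk. For heavy-tailed or corrupted data, one can apply PCA to a robust covariance estimator (Mendelson & Zhivotovskiy, 2020; Abdalla & Zhivotovskiy, 2022; Oliveira & Rico, 2024). These results are compared with ours in §2.3.

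Our estimator draws on several earlier ideas. Products over distinct samples are used by Kong & Valiant (2017) to estimate spectra, and by Ding, Hopkins & Steurer (2020) to handle heavy-tailed noise. Bias reduction for functionals of a covariance matrix is studied by Koltchinskii, Löffler & Nickl (2020) and Chang & Kuchibhotla (2026). Minsker (2022) symmetrizes the median of means, and Gopalan & Yehudayoff (2020) derive tail bounds from the variance of elementary symmetric polynomials. The identity behind our Proposition 1 is the usual majority polynomial.

The analysis also uses known tools. Proposition 2 combines the decomposition of Hoeffding (1948) with the Gaussian norm of Bargmann (1961). Replacing test directions by Gaussian vectors is in the spirit of Catoni & Giulini (2017). Spectral quantities of a complex matrix Brownian motion are treated as martingales by Bourgade & Dubach (2020), and the benefit of non-Hermitian noise for small eigengaps appears in Cheng, Wei & Chen (2020). The passage from resolvent bounds to power bounds follows the theory of Ritt operators (Nagy & Zemánek, 1999).

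### 1.2 Our Contributions

- We attain the rate (1.2) for every spectrum under four moments (Theorem 2), and we show that it is optimal in all of its parameters (Theorem 3).

- We show that classical PCA can be improved under the very assumptions of Li et al. (2018). Every function of $\widehat\Sigma$ needs $n\gtrsim W$ samples to reach a small constant error (Theorem 4), whereas $n\gtrsim1+V$ suffices.

- We extend the mean estimation theorem of Lugosi and Mendelson to matrix-valued polynomials of a mean, of degree up to order $n/(\log(1/\delta)+m)$ (Theorem 1). The constant does not depend on the degree.

These results are statistical. Our estimator is neither online nor polynomial-time.

**Organization.** §2 defines the estimator and states the theorems. §3 derives them from six propositions, and §4 concludes. The propositions are proved in the appendices.

**Notations.** The letters $c,C$ denote positive absolute constants that may change between lines. For a real or complex matrix $M$, we write $M^\top$ for the transpose without conjugation, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. For $q\ge2$ we set

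$$\|M\|_{(q)}=\|M\|+q^{-1/2}\|M\|_F.$$

Finally, $[n]=\{1,\dots,n\}$ and $\Pi=I-u_1u_1^\top$.

## 2 Main Results

### 2.1 Distributional Assumptions

**Assumption 1** (Four moments). For all $a\in\mathbb R^d$, $\ \mathbb E(a^\top X)^4\le\kappa\,(a^\top\Sigma a)^2$.

**Assumption 2** (Eigenvalue gap). $\lambda_1>\lambda_2>0$.

**Assumption 3** (Corruption). The observed sample differs from an i.i.d. sample in at most $m$ positions. The positions and the new values may depend on the whole sample.

Following Li et al. (2018), we call $X$ *subgaussian* if $X=\Sigma^{1/2}Z$, where $Z$ is centered and isotropic and $(\mathbb E|a^\top Z|^p)^{1/p}\le\sqrt p\,\|a\|$ for all $a$ and all $p\ge1$. Such an $X$ satisfies Assumption 1 with $\kappa=16$.

### 2.2 The Estimator and Finite Sample Analysis

Let $A_1,\dots,A_n$ be data in a finite-dimensional real vector space. For PCA they will be the matrices $X_iX_i^\top$.

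**Definition 1** (U-statistic). Let $I\subseteq[n]$, and let $h$ be a polynomial of degree at most $|I|$. Write $h(x)=\sum_jh_j(x,\dots,x)$ with $h_j$ symmetric and $j$-linear. Set

$$U_I[h]=\sum_{J\subseteq I}\binom{|I|}{|J|}^{-1}h_{|J|}\big((A_i)_{i\in J}\big).\tag{2.1}$$

The map $h\mapsto U_I[h]$ is linear and $U_I[1]=1$. By polarization, $U_I[h]$ is the only symmetric function of $(A_i)_{i\in I}$ that is affine in each argument and equals $h(x)$ when all arguments equal $x$. Hence (2.1) remains valid if the origin is moved to any other point.

**Definition 2** (Polynomial median). Fix integers $k,L\ge1$ with $m\le k$ and $8kL\le n$. For a real polynomial $h$ of degree at most $L$ and $y\in\mathbb R$, compute from the observed data

$$r_h(y)=5\min_{|I_0|=n-m}\ \max_{\substack{I\subseteq I_0\\|I|=n-2m}}\ \max_{k\le j<2k}\big|U_I[(h-y)^j]\big|^{1/j},\qquad\operatorname{med}[h]=\min_{y\in\mathbb R}\{y+r_h(y)\}.$$

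The function $r_h(y)$ is continuous in $y$, $h$ and the data, and $r_h(y)/|y|\to5$ locally uniformly as $|y|\to\infty$. So the minimum exists, and it depends continuously on $h$ and the data.

A *circular Gaussian* with the covariance of $A$ is $G=(G'+\mathrm iG'')/\sqrt2$, where $G'$ and $G''$ are independent centered real Gaussians with the covariance of $A$. Polynomials are evaluated at complex arguments in the natural way.

**Theorem 1** (Transfer from the complex Gaussian model). Let $A_1,\dots,A_n$ be i.i.d. with mean $\mu$ and finite covariance, observed under Assumption 3. Let $G$ be circular Gaussian with the same covariance, and let $k,L$ be as in Definition 2. Fix a real matrix-valued polynomial $f$ of degree at most $L$ and a real matrix $Y$ of the same shape, and put

$$\varrho=\Big(\mathbb E\,\big\|f\big(\mu+\sqrt{32/n}\,G\big)-Y\big\|_{(4k)}^{4k}\Big)^{1/(4k)}.$$

Then with probability at least $1-e^{-k}$, simultaneously for all real vectors $a,b$,

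$$\big|\operatorname{med}[a^\top fb]-a^\top Yb\big|\le220\,\varrho\,\|a\|\|b\|.$$

For $f(x)=x$ and $Y=\mu$, this gives the Lugosi–Mendelson rate quoted in §1. For PCA we apply it to a high power of a matrix. In the algorithm below, $c_0\le1/128$ is an absolute constant fixed in §3.2.

**Algorithm 1** Symmetrized Power Method

1. Given $\kappa$, $m$ and $\delta\in(0,1)$, set $k=m+\lceil\log(1/\delta)\rceil$ and $L=\lfloor\sqrt{c_0n/(\kappa k)}\rfloor$.
2. With $A_i=X_iX_i^\top$ formed from the observed sample, let $\widehat\theta(a,b)=\operatorname{med}[S\mapsto a^\top S^Lb]$.
3. Output a measurable choice of

$$\widehat u\in\operatorname*{argmin}_{\|u\|=1}\ \max\big\{|\widehat\theta(a,b)|:\ \|a\|=\|b\|=1,\ a\perp u\big\}.$$

The statistic $U_I[(a^\top S^Lb-y)^j]$ has a concrete description. Order the samples in $I$ and cut off $j$ blocks of length $L$. On each block, run $u\leftarrow X_iX_i^\top u$ from $u=b$; up to scaling, this is Oja's update with infinite stepsize. Multiply the $j$ resulting values of $a^\top u-y$, and average over all orderings.

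**Theorem 2** (Main Result: Finite-sample error bound for every spectrum). Let Assumptions 1–3 hold, and suppose that $m+\lceil\log(1/\delta)\rceil\le c_0n/\kappa$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$\sin^2\angle(\widehat u,u_1)\le C\,\frac{\kappa\left(V+\sigma^2(\log(1/\delta)+m)\right)}{n}=C\varepsilon_*^2.$$

**Remarks.**

(i) The algorithm uses no information about the spectrum, and the hypothesis on $n$ involves neither $d$ nor the eigenvalues.

(ii) A hypothesis of this form is needed. Assumption 1 allows $X=0$ with probability $1-3/\kappa$. If $m+\log(1/\delta)$ is much larger than $n/\kappa$, the observed sample may consist entirely of zeros with probability well above $\delta$.

**Matching the Minimax Information Lower Bound.** In the next two theorems, the estimator may be randomized and may know the spectrum.

**Theorem 3** (Lower bound for all estimators). Fix a spectrum satisfying Assumption 2. Let $\kappa\ge8$, $\delta\le1/6$ and $m+\log(1/\delta)\le n$. For every estimator $\widetilde u$, there are a centered distribution with this spectrum and an adversary, satisfying Assumptions 1 and 3, such that

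$$\mathbb P\big(\sin^2\angle(\widetilde u,u_1)\ge c\min(1,\varepsilon_*^2)\big)\ge\delta.$$

**Theorem 4** (Lower bound for functions of the empirical covariance). Fix $n$ and a spectrum satisfying Assumption 2, and let $m=0$. For every estimator $\widetilde u$ that depends on the data only through $\widehat\Sigma$, there is a subgaussian distribution with this spectrum such that

$$\mathbb P\left(\sin^2\angle(\widetilde u,u_1)\ge c\min\Big(1,\ \frac Vn+\frac{W^2}{n^2}\Big)\right)\ge\frac16.$$

Thus the quantity $W$ of Li et al. (2018) is a barrier for classical PCA, and for any shrinkage or thresholding of $\widehat\Sigma$. By Theorem 2 it is not a barrier for the estimation problem.

### 2.3 Comparison with Existing Works

(a) Theorem 3 of Li et al. (2018) assumes subgaussian data and a sample size polynomial in $1/\delta$. Theorem 2 replaces its $W\log n$ by $V$ and removes its scaling condition. Their method, unlike ours, is online.

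(b) Theorem 3 of Pham et al. (2026) has leading term at most $C\kappa V\log(1/\delta)/n$. It assumes bounded data, and it has higher-order terms and a burn-in period. The confidence level multiplies $V$ there, whereas in Theorem 2 it multiplies only $\sigma^2$.

(c) Oliveira & Rico (2024) work under Assumptions 1 and 3 and obtain the optimal spectral-norm error for $\Sigma$. The eigenvector bound that follows by the Davis–Kahan theorem can exceed (1.2) by a factor of order $d$.

| Method | Data | $\sin^2\angle(\widehat u,u_1)$ | Sample size for (1.3) |
|---|---|---|---|
| Oja (Li et al., 2018) | subgaussian | $W\log n/n$ | more than $d^2$ |
| Averaged Oja (Pham et al., 2026) | bounded | $\kappa V\log(1/\delta)/n$ + remainder | more than $d^2$ |
| Robust covariance (Oliveira & Rico, 2024) | four moments, corrupted | $\kappa\lambda_1(\operatorname{tr}\Sigma+\lambda_1k)/(n\Delta^2)$ | $d^2$ |
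| Any function of $\widehat\Sigma$ (Theorem 4) | subgaussian | at least $V/n+W^2/n^2$ | at least $d^{3/2}$ |
| Algorithm 1 (Theorems 2 and 3) | four moments, corrupted | $\kappa(V+\sigma^2k)/n$, optimal | $d$ |

Table 1: Rates up to constants, with $k=m+\lceil\log(1/\delta)\rceil$. The last column is the sample size that each result requires for a small constant error, when $\kappa$ and $k$ are constant.

## 3 Proofs of Main Results

### 3.1 Proof of Theorem 1

The first ingredient is deterministic.

**Proposition 1.** For all data, all $h$ as in Definition 2 and all $y\in\mathbb R$, we have $|\operatorname{med}[h]-y|\le r_h(y)$.

The second compares U-statistics of the uncorrupted sample with the Gaussian model. The maximum over subsets costs only $4^m$, whereas a union bound would cost $\binom n{2m}$.

**Proposition 2.** In the setting of Theorem 1, let $h$ be a complex-valued polynomial of degree at most $n/4$. For the uncorrupted sample,

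$$\mathbb E\max_{|I|=n-2m}|U_I[h]|^2\le4^m\,\mathbb E\big|h\big(\mu+\sqrt{32/n}\,G\big)\big|^2.$$

The third handles all directions at once. From now on, $g$ and $g'$ are standard complex Gaussian vectors, with $\mathbb E|g_i|^2=1$, independent of each other and of everything else.

**Lemma 1.** Let $q=2j$ with $j\ge1$ an integer.

(a) For every complex matrix $M$,

$$(\mathbb E\|Mg\|^q)^{1/q}\le\sqrt q\,\|M\|_{(q)},\qquad\frac q{11}\|M\|_{(q)}\le(\mathbb E|g^\top Mg'|^q)^{1/q}\le q\|M\|_{(q)}.$$

(b) If a polynomial $P(a,b)$ is homogeneous of degree $j$ in each of $a$ and $b$, then $|P(a,b)|^2\le(j!)^{-2}\,\mathbb E|P(g,g')|^2$ for all real unit vectors $a,b$.

These are proved in §B.1, §B.2 and §A.1.

*Proof of Theorem 1.* Let $Z=f-Y$. For $k\le j<2k$, define from the uncorrupted sample

$$\Xi_j=\max_{|I|=n-2m}\ \max_{\|a\|=\|b\|=1}\big|U_I[(a^\top Zb)^j]\big|.$$

The polynomial $(a^\top Zb)^j$ has degree at most $2kL\le n/4$. Apply Lemma 1(b), then Proposition 2 conditionally on $g,g'$. Then use $2j\le4k$ and Lemma 1(a) with $q=4k$. This gives

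$$\mathbb E\,\Xi_j^2\le\frac{4^m}{(j!)^2}\,\mathbb E\big|g^\top Z\big(\mu+\sqrt{32/n}\,G\big)g'\big|^{2j}\le4^m\Big(\frac ej\Big)^{2j}(4k\varrho)^{2j}\le4^k(4e\varrho)^{2j}.$$

By Markov's inequality, $\Xi_j\le(16e\varrho)^j$ for all these $j$, except with probability at most $4^k\sum_{j\ge k}16^{-j}\le e^{-k}$.

On this event, take for $I_0$ any $n-m$ uncorrupted positions. For $h=a^\top fb$ we get $r_h(a^\top Yb)\le80e\varrho\|a\|\|b\|$. Since $80e<220$, Proposition 1 completes the proof. $\square$

### 3.2 Proof of Theorem 2

The output of Algorithm 1 is unaffected by rescaling the data, so we assume $\lambda_1=1$. Let $G$ be circular Gaussian with the covariance of $XX^\top$, and put

$$N=\frac n{32\kappa},\qquad S=\Sigma+\sqrt{32/n}\,G.$$

The matrix $S$ is complex symmetric but not Hermitian. Its advantage is that $\mathbb E[GMG]=0$ for every fixed $M$. This removes the second-order bias that produces $W$ in Theorem 4.

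**Proposition 3.** There is an absolute constant $\alpha\in(0,1)$ with the following property. Let $p\ge2$, $\max(p,V)\le\alpha N$ and $L=\lfloor\sqrt{\alpha N/p}\rfloor$. Then for some deterministic $\rho$ with $0<\rho\le C\sqrt{(V+\sigma^2p)/N}$, the matrix $D=u_1u_1^\top+\rho^{-1}\Pi$ satisfies

$$\Big(\mathbb E\big\|D(S^L-u_1u_1^\top)\big\|_{(p)}^p\Big)^{1/p}\le\frac1{880}.$$

The proof is in §B.3.

*Proof of Theorem 2.* Set $c_0=\alpha/128$ and $p=4k$. Then $p\le\alpha N$, the two definitions of $L$ agree, and $8kL\le8\sqrt{c_0nk}\le n$. If $V>\alpha N$, the claimed bound exceeds $1$ for large $C$. So we may assume that Proposition 3 applies.

Use Theorem 1 with $f(x)=Dx^L$ and $Y=Du_1u_1^\top$, at the vectors $D^{-1}a$ and $b$. With probability at least $1-\delta$, all unit vectors $a,b$ satisfy

$$\big|\widehat\theta(a,b)-(a^\top u_1)(b^\top u_1)\big|\le\tfrac14\|D^{-1}a\|\le\tfrac14\big(|a^\top u_1|+\rho\big).\tag{3.1}$$

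Hence the objective in Algorithm 1 is at most $\rho/4$ at $u_1$, and therefore also at $\widehat u$.

Let $s=\sin\angle(\widehat u,u_1)$. There is a unit vector $a\perp\widehat u$ with $a^\top u_1=s$. Taking $b=u_1$ in (3.1) gives

$$s-\tfrac14(s+\rho)\le\widehat\theta(a,u_1)\le\tfrac14\rho.$$

Thus $s\le2\rho/3$, which is the claim. $\square$

### 3.3 Proofs of Theorems 3 and 4

Fix a spectrum satisfying Assumption 2. The following propositions are proved in §B.4–§B.6. The first is a version in probability of the bound of Wahl (2021), and its proof adapts his.

**Proposition 4.** Let $\kappa\ge3$. For every estimator there is a centered distribution with the given spectrum, satisfying Assumption 1, under which the error on clean data is at least $\min(1,\kappa V/n)/700$ with probability at least $1/6$. If $\kappa=3$, the distribution is Gaussian.

**Proposition 5.** Under the hypotheses of Theorem 3, let $\eta=\max(m,\log(1/\delta))/(4n)$. For every estimator there are a distribution and an adversary as in that theorem, under which the error is at least $\min(1/2,\kappa\sigma^2\eta/8)$ with probability at least $\delta$.

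For $\lambda_1=1$, define

$$\theta=\frac1n\sum_{j\ge3}\frac{\lambda_j}{1-\lambda_j},\qquad\text{so that}\qquad\theta\le\frac Vn,\qquad\frac Wn=\frac{\sigma^2}n+\frac\theta\Delta.$$

**Proposition 6.** There are positive absolute constants $c_1,C_1$ and $c_2\le1/2$ with the following property. Suppose $\lambda_1=1$, $\lambda_2\ge1/2$, $V/n\le c_1$ and $\theta\ge C_1n^{-1/2}$. Then for some subgaussian distribution with covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with probability at least $1/2$, every eigenvector $v$ of $\widehat\Sigma$ satisfies

$$\sin\angle(v,e_1)\ge\tau:=c_2\min(1,\theta/\Delta).$$

*Proof of Theorem 3.* Take the larger of the bounds in Propositions 4 and 5. $\square$

*Proof of Theorem 4.* Let $\lambda_1=1$. Proposition 4 with $\kappa=3$ gives the lower bound $c\min(1,V/n)$. It remains to obtain $c\min(1,\theta^2/\Delta^2)$. This follows from the first bound in three cases:

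- $V/n>c_1$;
- $\lambda_2<1/2$, since then $\theta/\Delta\le2V/n$;
- $\lambda_2\ge1/2$ and $\theta<C_1n^{-1/2}$, since then $\theta^2/\Delta^2\le2C_1^2V/n$.

Otherwise Proposition 6 applies. On its event, the squared coordinates of $e_1$ in an eigenbasis of $\widehat\Sigma$ are all at most $1-\tau^2$. Some subset of them has sum $\beta\in[1/4,1-\tau^2]$: take a single one of size at least $1/4$ if possible, and otherwise add them until the sum reaches $1/4$. Let $F$ be the reflection that negates the corresponding eigenvectors. Then $F\widehat\Sigma F^\top=\widehat\Sigma$ and

$$\sin^2\angle(e_1,Fe_1)=4\beta(1-\beta)\ge\tau^2.$$

Now rotate the distribution by an independent Haar orthogonal matrix $O$. The estimator sees $O\widehat\Sigma O^\top$, and its target is $Oe_1$. Replacing $O$ by $OF$ preserves both the joint law of $(O,\widehat\Sigma)$ and the input, but moves the target to $OFe_1$. Since $\sin\angle$ is a metric on lines, the estimate is at distance at least $\tau/2$ from one of the two targets. So the error is at least $\tau^2/4$ with probability at least $1/4$ on average over $O$, and hence for some fixed $O$. $\square$

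## 4 Summary

For every spectrum, the optimal error in estimating a principal component has the same order as the optimal error in the associated mean estimation problem. This holds under four moments, at exponentially high confidence and with corrupted samples. Passing to the empirical covariance matrix can lose a factor $\sqrt d$ in sample size, even for subgaussian data.

We have not determined how much of Theorem 2 can be achieved in polynomial time or with small memory. Another direction is to apply Theorem 1 to principal subspaces and other nonlinear functions of a mean, where it reduces the task to finding a suitable polynomial in a Gaussian model.

## References

- Abdalla, P. & Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
- Allen-Zhu, Z. & Li, Y. (2017). First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*.
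- Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.
- Bourgade, P. & Dubach, G. (2020). The distribution of overlaps between eigenvectors of Ginibre matrices. *Probab. Theory Related Fields* 177.
- Catoni, O. & Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
- Chang, W. & Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Cheng, C., Wei, Y. & Chen, Y. (2020). Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. arXiv:2001.04620.
- Ding, J., Hopkins, S. B. & Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *NeurIPS*.
- Gopalan, P. & Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory Comput.* 16.
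- Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Math.* 70.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Jain, P., Jin, C., Kakade, S. M., Netrapalli, P. & Sidford, A. (2016). Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.
- Koltchinskii, V., Löffler, M. & Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48.
- Koltchinskii, V. & Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- Kong, W. & Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Li, C. J., Wang, M., Liu, H. & Zhang, T. (2018). Near-optimal stochastic approximation for online principal component estimation. *Math. Program.* 167. arXiv:1603.05305.
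- Lugosi, G. & Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.
- Lugosi, G. & Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49.
- Mendelson, S. & Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* 48.
- Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.
- Nagy, B. & Zemánek, J. (1999). A resolvent condition implying power boundedness. *Studia Math.* 134.
- Oja, E. (1982). Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15.
- Oliveira, R. I. & Rico, Z. F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.* 52.
- Pham, T., Rinaldo, A. & Sarkar, P. (2026). Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332.
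- Reiss, M. & Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vu, V. Q. & Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.
- Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

## A Gaussian Bounds

### A.1 Proof of Lemma 1

(a) By Wick's formula, $\mathbb E\|Mg\|^{2j}$ is a sum over the permutations of $[j]$, in which a cycle of length $l$ contributes the factor $\operatorname{tr}(M^*M)^l\le\|M\|_F^2\|M\|^{2l-2}$. Counting permutations by their number of cycles gives

$$\mathbb E\|Mg\|^{2j}\le\prod_{i=0}^{j-1}\big(\|M\|_F^2+i\|M\|^2\big)\le\big(q\|M\|_{(q)}^2\big)^j.$$

Projection on the top singular vector and Jensen's inequality give

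$$\mathbb E\|Mg\|^{2j}\ge\max\big(j!\,\|M\|^{2j},\ \|M\|_F^{2j}\big)\ge j!\,\big(\|M\|_{(q)}/2\big)^{2j}.$$

The remaining claims follow from $\mathbb E|g^\top Mg'|^{2j}=j!\,\mathbb E\|Mg'\|^{2j}$, together with $(j/e)^j\le j!\le j^j$ and $4e<11$.

(b) After rotations we may assume $a=e_1$ and $b=e_1$. Then $P(a,b)$ is the coefficient of the monomial $a_1^jb_1^j$. Distinct monomials in $(g,g')$ are orthogonal, and this one has squared norm $(j!)^2$. $\square$

### A.2 A resolvent bound

We use the setting of §3.2, so $\|\Sigma\|=1$. Let $B'$ and $B''$ be independent Brownian motions in the real symmetric matrices, each having the covariance of $XX^\top$ at time $1$. Put $B_t=\sqrt{16/n}\,(B_t'+\mathrm iB_t'')$, and realize $S$ as $\Sigma+B_1$.

The bilinear covariation of any two entries of $B$ is zero, because the contributions of $B'$ and $\mathrm iB''$ cancel. So Itô's formula for a holomorphic function of $B_t$ has no second-order term.

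Splitting $x\in\mathbb C^d$ into real and imaginary parts and using Minkowski's inequality, Assumption 1 gives $\mathbb E|x^\top X|^4\le\kappa\|\Sigma^{1/2}x\|^4$. Hence for $x,y\in\mathbb C^d$,

$$\mathbb E|x^\top B_1y|^2\le\frac{32}n\,\mathbb E\big[|x^\top X|^2|y^\top X|^2\big]\le\frac1N\|\Sigma^{1/2}x\|^2\|\Sigma^{1/2}y\|^2.\tag{A.1}$$

Write $R_t=R_t(z)=(zI-\Sigma-B_t)^{-1}$. This matrix is symmetric.

**Lemma 2.** Fix $z$ outside the spectrum of $\Sigma$, an even integer $q\ge2$, and $\gamma\in(0,1]$. For $P\in\{I,\Pi\}$, let $\Phi_P\ge\|PR_0\Sigma^{1/2}\|_{(q)}$. Suppose that $100\sqrt{q/N}\,\Phi_I\le\gamma$. Then with probability at least $1-2e^{-q}$, the resolvent $R_t$ exists for all $t\le1$ and

$$\|P(R_t-R_0)\|_{(q)}\le\gamma\Phi_P\qquad\text{for all }t\le1\text{ and both }P.$$

*Proof.* Let $T$ be the first time at which equality holds for one of the two choices of $P$. Up to time $T$ the resolvent is bounded, so it continues to exist. For $t\le T$ we have

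$$\|\Sigma^{1/2}R_tP\|_{(q)}=\|PR_t\Sigma^{1/2}\|_{(q)}\le2\Phi_P.\tag{A.2}$$

By Itô's formula, $dR_t=R_t\,dB_t\,R_t$. Fix $P$ and let $M_t=g^\top P(R_{t\wedge T}-R_0)g'$. Given $g$ and $g'$, this is a bounded complex martingale with $\langle M,M\rangle=0$. By (A.1),

$$d\langle M,\overline M\rangle_t\le\frac1N\|\Sigma^{1/2}R_tPg\|^2\,\|\Sigma^{1/2}R_tg'\|^2\,\mathbf 1_{t<T}\,dt.$$

The drift of $|M_t|^q$ is $(q^2/4)|M_t|^{q-2}\,d\langle M,\overline M\rangle_t$. Let $y(t)=\mathbb E|M_t|^q$, with the expectation taken over $B$, $g$ and $g'$. Apply Hölder's inequality, and then Lemma 1(a) and (A.2) conditionally on $B$. This gives

$$y'(t)\le\frac{q^2}{4N}\,y(t)^{1-2/q}\,(2\sqrt q\,\Phi_P)^2(2\sqrt q\,\Phi_I)^2.$$

Since $y(0)=0$, we get $y(1)^{2/q}\le8q^3\Phi_P^2\Phi_I^2/N$. The lower bound in Lemma 1(a) now yields

$$\Big(\mathbb E\|P(R_{1\wedge T}-R_0)\|_{(q)}^q\Big)^{1/q}\le11\sqrt{8q/N}\,\Phi_P\Phi_I\le\gamma\Phi_P/e.$$

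Markov's inequality for the two choices of $P$ gives $\mathbb P(T\le1)\le2e^{-q}$. $\square$

## B Proofs of Auxiliary Propositions

### B.1 Proof of Proposition 1

We claim that $|y-y'|\le\max(r_h(y),r_h(y'))$ for all $y,y'$. This implies $y'+r_h(y')\ge y-r_h(y)$ for all $y'$, and hence $y-r_h(y)\le\operatorname{med}[h]\le y+r_h(y)$.

Suppose the claim fails. The sets $I_0$ attaining $r_h(y)$ and $r_h(y')$ have a common subset $I$ of size $n-2m$. The polynomial $x=(h-y)/(y'-y)$ then satisfies

$$|U_I[x^j]|\le5^{-j},\qquad|U_I[(1-x)^j]|\le5^{-j},\qquad k\le j<2k.$$

The binomial theorem gives $1=\phi(x)+\phi(1-x)$, where

$$\phi(x)=\sum_{i=k}^{2k-1}\binom{2k-1}ix^i(1-x)^{2k-1-i}.$$

Only the powers $x^k,\dots,x^{2k-1}$ occur in $\phi(x)$. Expanding each factor $(1-x)^{2k-1-i}$, we obtain

$$|U_I[\phi(x)]|\le\sum_{i=k}^{2k-1}\binom{2k-1}i\Big(\frac15\Big)^i\Big(\frac65\Big)^{2k-1-i}\le4^{k-1}\Big(\frac15\Big)^k\Big(\frac65\Big)^{k-1}\le\frac15.$$

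The same bound holds for $\phi(1-x)$. Thus $1=U_I[1]\le2/5$, a contradiction. $\square$

### B.2 Proof of Proposition 2

Write $h(\mu+x)=\sum_jh_j(x,\dots,x)$ with $h_j$ symmetric and $j$-linear. Let $\xi_i=A_i-\mu$ and $w_j=\mathbb E|h_j(\xi_1,\dots,\xi_j)|^2$. For $J,K\subseteq[n]$, put

$$y_J=\binom{n-2m}{|J|}^{-1}h_{|J|}\big((\xi_i)_{i\in J}\big),\qquad Y_K=\sum_{J\supseteq K}y_J,$$

where $y_J=0$ if $|J|>\deg h$. The $y_J$ are orthogonal in $L^2$, because the $\xi_i$ are independent and centered.

For $|I|=n-2m$, inclusion–exclusion gives

$$U_I[h]=\sum_{J\subseteq I}y_J=\sum_{K\subseteq[n]\setminus I}(-1)^{|K|}Y_K.$$

The last sum has $4^m$ terms. By Cauchy–Schwarz, $|U_I[h]|^2\le4^m\sum_{K\subseteq[n]}|Y_K|^2$, and this bound does not depend on $I$.

Since $m\le n/4$, we have $\binom{n-2m}j\ge(n/4)^j/j!$ for $j\le n/4$. Therefore

$$\mathbb E\sum_K|Y_K|^2=\sum_J2^{|J|}\,\mathbb E|y_J|^2=\sum_{j\le\deg h}2^j\binom nj\binom{n-2m}j^{-2}w_j\le\sum_jj!\Big(\frac{32}n\Big)^jw_j.$$

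Finally, $\mathbb E[G\otimes G]=0$ and $\mathbb E[G\otimes\overline G]=\mathbb E[\xi_1\otimes\xi_1]$. By Wick's formula, the variables $h_j(G,\dots,G)$ are orthogonal with squared norms $j!\,w_j$. So the last sum equals $\mathbb E|h(\mu+\sqrt{32/n}\,G)|^2$. $\square$

### B.3 Proof of Proposition 3

Let $\gamma\in(0,1]$ be an absolute constant to be chosen, and set $\alpha=\gamma^2/(2\cdot400^2)$. Until $\gamma$ is chosen, the constants $C$ do not depend on it. Put $\Psi=\sigma+\sqrt{V/p}$, and note that $p\le\alpha N/L^2\le4p$.

For an integer $\ell\ge1$, let

$$s=\ell/L,\qquad z_0=1+s,\qquad\mathcal C=\{z\in\mathbb C:|z|=1+s\}.$$

(i) *One point of the circle.* Fix $z\in\mathcal C$ and let $w=|z-1|\ge s$. For $\lambda\in[0,1]$ we have $|z-\lambda|\ge1-\lambda$, and hence also $|z-\lambda|\ge w/2$. Therefore

$$\|R_0\|\le2/w,\qquad\|\Pi R_0\Sigma^{1/2}\|\le\sigma,\qquad\|\Pi R_0\Sigma^{1/2}\|_F\le\sqrt V,\qquad\|R_0\Sigma^{1/2}\|_F\le1/w+\sqrt V.$$

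Since $\alpha Nw^2\ge p\ge2$, there is an even integer $q\in[\alpha Nw^2,2\alpha Nw^2]$. It satisfies $q\ge p$ and $\sqrt{V/q}\le1/w$. So Lemma 2 applies with $\Phi_I=4/w$ and $\Phi_\Pi=\Psi$. Except with probability $2e^{-\alpha Nw^2}$, for all $t\le1$,

$$\|R_t(z)-R_0(z)\|\le4\gamma/w,\qquad\|\Pi(R_t(z)-R_0(z))\|_{(q)}\le\Psi.\tag{B.1}$$

(ii) *The whole circle.* For each $i\ge0$, choose a $(2^is/12)$-net of $\{z\in\mathcal C:2^is\le|z-1|<2^{i+1}s\}$ with at most $C$ points. Include $z_0$ among them. Let $\mathcal E_\ell$ be the event that (B.1) holds at all net points. Then

$$\mathbb P(\mathcal E_\ell^c)\le C\sum_{i\ge0}e^{-4^ip\ell^2}\le Ce^{-p\ell^2}.\tag{B.2}$$

Work on $\mathcal E_\ell$. Every point of $\mathcal C$ has the form $z+h$, with $z$ a net point and $|h|\le|z-1|/12$. Since $\|R_t(z)\|\le6/|z-1|$, the resolvent $R_t(z+h)$ exists, and

$$R_t(z+h)-R_0(z+h)=(I+hR_0(z))^{-1}\big(R_t(z)-R_0(z)\big)(I+hR_t(z))^{-1}.$$

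Both inverses have norm at most $2$. Hence for all $z\in\mathcal C$,

$$\|R_1(z)-R_0(z)\|\le\frac{C\gamma}{|z-1|},\qquad\|R_1(z)\|\le\frac C{|z-1|}.\tag{B.3}$$

No eigenvalue of $\Sigma+B_t$ meets $\mathcal C$ for $t\le1$. By continuity, the spectrum of $S$ lies inside $\mathcal C$.

(iii) *Powers.* We use $(1+s)^{L+1}\le e^{2\ell}$ and

$$\oint_{\mathcal C}\frac{|dz|}{|z-1|^2}=\frac{2\pi(1+s)}{(1+s)^2-1}\le2\pi L.$$

Cauchy's formula for the first derivative, together with (B.3), gives

$$\|S^L-\Sigma^L\|=\left\|\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{z^{L+1}}{L+1}\,(R_1^2-R_0^2)\,dz\right\|\le C\gamma e^{2\ell}.\tag{B.4}$$

Next, $(z_0-z)z^{L-1}$ is the second derivative of

$$\psi(z)=\frac{z^{L+1}}{L(L+1)}\Big(z_0-z+\frac{2z}{L+2}\Big).$$

On $\mathcal C$ we have $|z_0-z|\le2|z-1|$ and $|z|/(L+2)\le s\le|z-1|$. Thus $|\psi(z)|\le4e^{2\ell}|z-1|/L^2$, and

$$\|(z_0I-S)S^{L-1}\|=\left\|\frac1{\pi\mathrm i}\oint_{\mathcal C}\psi(z)R_1^3\,dz\right\|\le\frac{Ce^{2\ell}}L.\tag{B.5}$$

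At the point $z_0$ we have the identity

$$\Pi SR_1(z_0)=\Pi\Sigma R_0(z_0)+z_0\,\Pi\big(R_1(z_0)-R_0(z_0)\big).$$

The first term has $\|\cdot\|_{(p)}$-norm at most $\Psi$. For the second, use (B.1), the inequality $\|\cdot\|_{(p)}\le\sqrt{q/p}\,\|\cdot\|_{(q)}$, and the bounds $q\le8p\ell^2$ and $z_0\le2\ell$. This shows $\|\Pi SR_1(z_0)\|_{(p)}\le C\ell^2\Psi$. Since $S^L=SR_1(z_0)\cdot(z_0I-S)S^{L-1}$, (B.5) yields

$$\|\Pi S^L\|_{(p)}\le Ce^{3\ell}\Psi/L.\tag{B.6}$$

(iv) *Moments.* Set $\rho=\Psi/(\gamma L)$. Then

$$Z:=D(S^L-u_1u_1^\top)=u_1u_1^\top(S^L-\Sigma^L)+\rho^{-1}\Pi S^L.$$

The first term has rank at most one. So (B.4) and (B.6) give $\|Z\|_{(p)}\le C\gamma e^{3\ell}$ on $\mathcal E_\ell$. By (B.2), almost surely some $\mathcal E_\ell$ occurs. Decomposing according to the first one,

$$\mathbb E\|Z\|_{(p)}^p\le(C\gamma)^p\sum_{\ell\ge1}Ce^{3p\ell-p(\ell-1)^2}\le(C'\gamma)^p,$$

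where $C'\ge1$ is absolute. Choose $\gamma=1/(880C')$. Since $L\ge\frac12\sqrt{\alpha N/p}$, we have $\rho\le C(\sigma\sqrt p+\sqrt V)/\sqrt N$. $\square$

### B.4 Proof of Proposition 4

Let $\Lambda$ be the diagonal matrix of the positive eigenvalues, and let $O$ be a Haar rotation of the corresponding coordinate subspace. Given $O$, take

$$X_i=\sqrt{\kappa/3}\;b_i\,O\Lambda^{1/2}Z_i,$$

where the $b_i$ are Bernoulli with mean $3/\kappa$ and the $Z_i$ are standard real Gaussian, all independent. This law has the given spectrum and satisfies Assumption 1.

For $j\ge2$ with $\lambda_j>0$, let $v_j=\lambda_1\lambda_j/(\lambda_1-\lambda_j)^2$. Let $\partial_j$ denote differentiation at $t=0$ along $O\exp(t(e_je_1^\top-e_1e_j^\top))$, with the data held fixed. The corresponding score is

$$\mathcal S_j=v_j^{-1/2}\sum_ib_iZ_{i1}Z_{ij},\qquad\mathbb E\mathcal S_j^2=\frac{3n}{\kappa v_j}.$$

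Put $x_j=\widetilde u^\top Oe_j$, so that the error is $y=1-x_1^2\ge\sum_{j\ge2}x_j^2$. Set

$$y_0=\min\Big(\frac12,\frac{\kappa V}{50n}\Big),\qquad r=\frac y{y_0},\qquad\varphi_j=(1-r)_+^2\,x_1x_j.$$

Invariance of Haar measure gives $\mathbb E[\varphi_j\mathcal S_j]=-\mathbb E[\partial_j\varphi_j]$. Since $\partial_jx_1=x_j$ and $\partial_jx_j=-x_1$,

$$-\partial_j\varphi_j=(1-r)_+^2(x_1^2-x_j^2)-\frac4{y_0}(1-r)_+x_1^2x_j^2\ge(1-r)_+^3-4r(1-r)_+.$$

The right side is always at least $-1$, and it is at least $1/2$ when $r\le1/14$.

Suppose that $\mathbb P(r>1/14)<1/6$. Then $\mathbb E[\varphi_j\mathcal S_j]\ge1/4$, so Cauchy–Schwarz gives $\mathbb E\varphi_j^2\ge\kappa v_j/(48n)$. But $\sum_j\varphi_j^2\le y_0$. Hence $y_0\ge\kappa V/(48n)$, contradicting the choice of $y_0$. So $\mathbb P(y>y_0/14)\ge1/6$ on average over $O$, and hence for some fixed $O$. $\square$

### B.5 Proof of Proposition 5

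Note that $\eta\le1/4$. Choose $\phi\in(0,\pi/4]$ with $\sin^2\phi=\min(1/2,\kappa\sigma^2\eta/8)$. Rotate $\operatorname{diag}(\lambda_1,\lambda_2)$ by the angles $\pm\phi$. The two resulting matrices have the same diagonal and opposite correlations $\pm t$, where $0<t<1$ and $t^2\le\sin^2\phi/\sigma^2\le\kappa\eta/8$.

Define $Z^\pm\in\mathbb R^2$ as follows. With probability $\eta$, it is $\sqrt{t/\eta}\,(1,\pm1)$ times a random sign. Otherwise it is $N(0,\frac{1-t}{1-\eta}I_2)$. Its coordinates have variance $1$ and correlation $\pm t$. For $a\in\mathbb R^2$, the variance

$$\nu=\mathbb E(a^\top Z^\pm)^2=t(a_1\pm a_2)^2+(1-t)\|a\|^2$$

is at least $(a_1\pm a_2)^2/2$. Therefore

$$\mathbb E(a^\top Z^\pm)^4=\frac{t^2}\eta(a_1\pm a_2)^4+\frac{3(1-t)^2}{1-\eta}\|a\|^4\le\Big(\frac\kappa2+4\Big)\nu^2\le\kappa\nu^2.$$

Rescale the two coordinates to have the required variances, and append independent $N(0,\lambda_j)$ coordinates for $j\ge3$. This preserves Assumption 1. We obtain two laws $P_\pm$ with the given spectrum, whose principal components are at angle $2\phi$.

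Samples of size $n$ from $P_\pm$ can be coupled to differ in at most $\operatorname{Bin}(n,\eta)$ positions. If $m\ge\log(1/\delta)$, this number is at most $m$ with probability at least $3/4$. Otherwise it is zero with probability $(1-\eta)^n\ge e^{-2\eta n}=\sqrt\delta$.

In both cases, with probability at least $2\delta$, an adversary can turn the sample from $P_-$ into the sample from $P_+$. On that event the output is the same in both experiments, and it is at angle at least $\phi$ from one of the two targets. So in one experiment the error is at least $\sin^2\phi$ with probability at least $\delta$. $\square$

### B.6 Proof of Proposition 6

We use the following bound of Koltchinskii & Lounici (2017), in the form of Vershynin (2018, Theorem 9.2.4). For $n$ independent subgaussian samples with covariance $\Omega$ and empirical covariance $\widehat\Omega$,

$$\mathbb E\|\widehat\Omega-\Omega\|\le C\Big(\sqrt{\|\Omega\|\operatorname{tr}\Omega/n}+\operatorname{tr}\Omega/n\Big).\tag{B.7}$$

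(i) *The distribution.* Let $\Lambda=\operatorname{diag}(\lambda_3,\dots,\lambda_d)$. Take random signs $\epsilon,\omega$ and $Z'\sim N(0,I_{d-2})$, all independent. Set

$$Z=\big(\epsilon,\ \epsilon\omega,\ \sqrt{1+\omega}\,Z'\big),\qquad X=\operatorname{diag}(1,\lambda_2,\Lambda)^{1/2}Z.$$

The vector $Z$ is centered and isotropic. Given $\omega$, a unit marginal of $Z$ is a multiple of $\epsilon$ plus an independent Gaussian, with total variance at most $2$. For $p\ge2$, its $L^p$ norm is at most that of $N(0,2)$ by the sharp Khintchine inequality (Haagerup, 1981), and hence at most $\sqrt p$. For $p\le2$, isotropy suffices. So $X$ is subgaussian.

Let $X_i'$ be the last $d-2$ coordinates of $X_i$, and let $\widehat\Lambda$ be their empirical covariance. Put $\bar\omega=n^{-1}\sum_i\omega_i$ and $h=n^{-1}\sum_i\epsilon_iX_i'$. Since $\omega_iX_i'=X_i'$,

$$\widehat\Sigma=\begin{pmatrix}1&\sqrt{\lambda_2}\,\bar\omega&h^\top\\\sqrt{\lambda_2}\,\bar\omega&\lambda_2&\sqrt{\lambda_2}\,h^\top\\h&\sqrt{\lambda_2}\,h&\widehat\Lambda\end{pmatrix}.$$

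(ii) *A likely event.* Let $K\ge1$ be a large absolute constant and $\zeta=1/(4000K)$. Put $w=(I-\Lambda)^{-1}h$ and $H=(1+K\theta)I-\Lambda$. Consider the event

$$|\bar\omega|\le\zeta\theta,\qquad\theta/2\le h^\top w\le2\theta,\qquad\|w\|\le1,\qquad-H\preceq\widehat\Lambda-\Lambda\preceq H.\tag{B.8}$$

We bound the failure probability of each condition.

- The first fails with probability at most $(\zeta C_1)^{-2}$, by Chebyshev's inequality.
- Given the signs, $h\sim N(0,(1+\bar\omega)\Lambda/n)$. So $h^\top w$ has conditional mean $(1+\bar\omega)\theta$ and conditional variance at most $8V/n^2\le8c_1\theta^2/C_1^2$. When the first condition holds, the second fails with probability at most $Cc_1/C_1^2$.
- The third fails with probability at most $\mathbb E\|w\|^2\le V/n\le c_1$.
- The covariance of $H^{-1/2}X_i'$ has norm at most $1/(K\theta)$ and trace at most $n\theta$. By (B.7), the fourth fails with probability at most $C(K^{-1/2}+c_1)$.

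Choose $K$ large, then $C_1$ large and $c_1$ small. Then (B.8) has probability at least $1/2$.

(iii) *No eigenvector is near $e_1$.* Assume (B.8). Suppose that $(1,x,y)$, with $x\in\mathbb R$ and $y\in\mathbb R^{d-2}$, is an eigenvector with eigenvalue $\widehat\lambda$, and that $\sqrt{x^2+\|y\|^2}\le\zeta\min(1,\theta/\Delta)$. The first two rows of the eigenvalue equation read

$$\widehat\lambda-1=\sqrt{\lambda_2}\,\bar\omega x+h^\top y,\qquad\sqrt{\lambda_2}\,(\bar\omega+h^\top y)=(\Delta+\widehat\lambda-1)x.$$

They imply $\sqrt{\lambda_2}\,|h^\top y|\le2\zeta\theta+\zeta(\zeta\theta+|h^\top y|)$. Hence $|h^\top y|\le4\zeta\theta$ and $|\widehat\lambda-1|\le\theta$.

Let $Q=(1+K\theta)I-\widehat\Lambda$, so that $0\preceq Q\preceq2H$. The remaining rows read

$$Qy=(1+\sqrt{\lambda_2}\,x)\,h+(1+K\theta-\widehat\lambda)\,y.$$

The two coefficients lie in $[1/2,2]$ and $[0,2K\theta]$, respectively. Consequently

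$$y^\top Qy\le8\zeta\theta+2K\zeta^2\theta\le9\zeta\theta,\qquad w^\top Qy\ge\frac\theta4-2K\zeta\theta\ge\frac\theta8,\qquad w^\top Qw\le2w^\top Hw\le6K\theta.$$

Cauchy–Schwarz for the form $Q$ gives $1/64\le54K\zeta$, which is false. So every eigenvector $v$ has $|\tan\angle(v,e_1)|>\zeta\min(1,\theta/\Delta)$. The proposition follows with $c_2=\zeta/2$. $\square$
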